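# A Short Proof of Size Control and Consistency for the Test of Clustered Equal Predictive Ability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akgün, Pirotte, Urga and Yang test clustered equal predictive ability (C-EPA) by merging selective $p$-values, computed after Panel Kmeans, with the $p$-value of a test of overall EPA. Their main theorem states that this test controls size and is consistent. We derive the theorem from one lemma and one elementary inequality. The lemma treats the null by redrawing the test statistic and the alternative by a vanishing perturbation of the data. It also removes the regularity condition from the consistency result. We make explicit a variance condition that the original proof of size control uses, and show that it cannot be omitted.

## 1 Introduction

Tests of equal predictive ability (EPA) go back to Diebold and Mariano (1995), and Akgün et al. (2024) extended them to panels with known clusters. Akgün, Pirotte, Urga and Yang (2025, APUY hereafter) allow the clusters to be estimated. Their main result, Theorem 6, establishes size control and consistency for a test that combines truncated $\chi$ $p$-values for the pairs of estimated clusters with a test of overall EPA (O-EPA).

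To our knowledge, theirs is the only proof of this result. It draws on two propositions, six lemmas, the merging theorem of Vovk and Wang (2020) and the distribution theory of Sun (2011, 2013).

This paper gives a direct proof that uses only textbook probability. It simplifies the argument in three ways.

First, under the null we redraw the limiting statistic from its $\chi$ distribution. This leaves the law of the limiting data unchanged, so the perturbed data avoid any given null set. We then follow the sign of a single integral. These two steps replace the analysis of null sets in polar coordinates, the separate treatment of the numerator and denominator of the $p$-value, and the extended continuous mapping theorem.

Second, under the alternative we need only an interval of length $D^{-1/2}$ in the truncation set, just below the statistic $D$. APUY use an interval of length proportional to $\sqrt T$ and impose a separate regularity condition to obtain it. The short interval comes from the stability assumption already used for size.

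Third, we bound the merged test by an average of Bonferroni bounds before taking limits. Only the marginal behavior of each $p$-value then matters, and no joint limit or merging theorem is required.

Several ingredients come from earlier work. Conditioning on a Gaussian residual and applying the probability integral transform is the method of Lee et al. (2016) and Loftus and Taylor (2015). Gao et al. (2024) and Chen and Witten (2023) brought it to clustering, and Tibshirani et al. (2018) studied its asymptotics in regression. From APUY we keep the decomposition in the metric of the long-run covariance matrix, the passage to the limit under an integral, and the use of a ratio of $\chi$ tails for power. The invariance behind the redrawing step is familiar from Monte Carlo tests (Besag and Clifford, 1989; see Chen and Gao, 2026, for clustering). The merging inequality is an instance of the dual bounds of Embrechts and Puccetti (2006) and the calibrator method of Vovk et al. (2022). We prove it but claim no novelty for it.

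Section 2 defines the test, Section 3 gives the assumptions and the lemma, and Section 4 states the theorem. Section 5 treats an estimated number of clusters and Section 6 concludes. All proofs are in the supplement.

*Notation.* Limits are taken as $T\to\infty$ with $N$ and $P$ fixed. The $\chi_P$ density is $f(\phi)\propto\phi^{P-1}e^{-\phi^2/2}$, and $\Psi(d)=\int_d^\infty f$ is its survival function. The vector of $N$ ones is $\iota_N$.

## 2 Setup and Preliminaries

This section recalls the hypotheses and the procedure of APUY.

### 2.1 Testing framework and hypotheses

Let $Z_{it}=\mu_i^0+V_{it}\in\mathbb R^P$ be the loss differential of unit $i\le N$ at time $t\le T$, multiplied by the testing functions. Stacking over units gives $Z_t,\mu^0,V_t\in\mathbb R^{NP}$, and bars denote time averages. For a partition $\mathcal C$ into $K\ge2$ non-empty clusters, the C-EPA hypothesis is
$$
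\mathcal H_0':\quad |\mathcal C_k|^{-1}\sum_{i\in\mathcal C_k}\mu_i^0=0,\qquad k=1,\dots,K.
$$
The *contrast* of clusters $k$ and $g$ is $L=\delta\otimes I_P$, where
$$
\delta_i=\mathbf 1\{i\in\mathcal C_k\}/|\mathcal C_k|-\mathbf 1\{i\in\mathcal C_g\}/|\mathcal C_g|.
$$
Put $L_o=N^{-1}\iota_N\otimes I_P$. Then $\mathcal H_0'$ holds if and only if $L'\mu^0=0$ for every contrast (homogeneity) and $L_o'\mu^0=0$ (O-EPA).

### 2.2 Panel Kmeans estimator

Panel Kmeans alternates between assigning units to their nearest center and recomputing the centers, until the assignments repeat. The best result over finitely many initializations is retained. The initializations are independent of the data and are held fixed throughout. The *selection outcome* $\hat s=(\widehat K,\widehat{\mathcal C})$ takes finitely many values. We label clusters in the order of their smallest members.

The identity
$$
\sum_t\|Z_{it}-\theta\|^2=\sum_t\|Z_{it}-\bar Z_i\|^2+T\|\bar Z_i-\theta\|^2
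$$
shows that, for given $K$, the outcome is a function of $\bar Z$. If $K$ is estimated as in Section 5, it also depends on $\widehat\Gamma=(NT)^{-1}\sum_{i,t}(Z_{it}-\bar Z_i)(Z_{it}-\bar Z_i)'$.

### 2.3 Test statistics

With $B\to\infty$ and $B/T\to0$, the long-run covariance estimator is
$$
\widehat\Xi=\frac1B\sum_{j=1}^B\widehat\Lambda_j\widehat\Lambda_j',\qquad
\widehat\Lambda_j=\sqrt{\frac2T}\sum_{t=1}^T(Z_t-\bar Z)\cos\frac{\pi j(t-1/2)}{T}.
$$

*Pairwise tests.* For an outcome $s$ and one of its contrasts $L$, set
$$
\widehat\Sigma=L'\widehat\Xi L,\qquad
D_T=\|\widehat\Sigma^{-1/2}\sqrt T L'\bar Z\|,\qquad
v_T=\widehat\Xi L\widehat\Sigma^{-1}\sqrt T L'\bar Z/D_T .
$$
The truncation set $\mathcal T_T$ consists of those $\phi\ge0$ for which the time averages $\bar Z+(\phi-D_T)v_T/\sqrt T$, with $\widehat\Gamma$ unchanged, produce the outcome $s$. On $\{\hat s=s\}$ the selective $p$-value is
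$$
p=\frac{\int_{\mathcal T_T\cap[D_T,\infty)}f}{\int_{\mathcal T_T}f}. \tag{1}
$$
Any convention may be used when (1) is undefined.

*Overall test.* Let $\widehat\Omega_o=L_o'\widehat\Xi L_o$ and $D_o=\|\widehat\Omega_o^{-1/2}\sqrt T L_o'\bar Z\|$. The O-EPA $p$-value $p_o$ is the upper tail probability of the $\mathbb F_{P,B-P+1}$ distribution at $(B-P+1)D_o^2/(PB)$.

*Merged test.* Let $p_1,\dots,p_m$, with $m=K(K-1)/2+1$, be the pairwise $p$-values followed by $p_o$. For $r\in[-\infty,-1)$, the statistic of APUY can be written as
$$
F_{SI,r}=\min\Big\{1,\ \frac{m}{1+1/r}\Big(\sum_{j=1}^m p_j^{\,r}\Big)^{1/r}\Big\}, \tag{2}
$$
which is read as $\min\{1,m\min_jp_j\}$ when $r=-\infty$.

## 3 Assumptions and a Useful Lemma

We use two assumptions for both size and power, and a third for size only.

**Assumption 1.** The moments $\mathbb E\|V_{it}\|^2$ are bounded, $\sqrt T\bar V\overset d\to\mathcal N(0,\Xi)$ with $\Xi$ positive definite, and $\widehat\Xi L\overset p\to\Xi L$ for every contrast $L$ of every outcome.

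Write $\mu^0=\mu^*+h/\sqrt T$, with $\mu^*$ and $h$ fixed. Let $s_T(y,\gamma)$ be the outcome computed from the time averages $\mu^*+y/\sqrt T$ and $\widehat\Gamma=\gamma$.

**Assumption 2.** We have $\widehat\Gamma\overset p\to\Gamma$. There is a measurable map $s_\infty$ such that, for Lebesgue-almost every $y$, whenever $y_T\to y$ and $\gamma_T\to\Gamma$,
$$
s_T(y_T,\gamma_T)=s_\infty(y)\quad\text{for all large }T.
$$
When $K$ is given, all references to $\widehat\Gamma$, $\gamma$ and $\Gamma$ are dropped, here and below.

**Assumption 3.** $\widehat\Omega_o\overset p\to L_o'\Xi L_o$.

Assumption 1 follows from Assumptions G1(b) and G3 of APUY, and Assumption 2 is their stability condition G4. They call $\mu^*$ a *regular point* if the outcome is constant for time averages near $\mu^*$. In that case Assumption 2 holds with $s_\infty$ constant, because $\mu^*+y_T/\sqrt T\to\mu^*$.

**Remark 1.** Assumption 3 is not among the numbered assumptions of APUY. They use it in the proof of their Proposition 5, where it is quoted from Sun (2013), and their size result rests on that proposition. Section S.2 shows that size control can fail without it.

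Let $Y\sim\mathcal N(h,\Xi)$ and $\pi_s=\Pr\{s_\infty(Y)=s\}$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Fix an outcome $s$, one of its contrasts $L$ and $x\in(0,1)$. Then $\Pr(\hat s=s)\to\pi_s$, and the $p$-value (1) satisfies the following.*

*(a) If $L'\mu^*=L'h=0$, then $\Pr(p\le x,\ \hat s=s)\to x\pi_s$.*

*(b) If $L'\mu^*\ne0$, then $\Pr(p>x,\ \hat s=s)\to0$.*

When $\pi_s>0$, part (a) says that $p$ is asymptotically uniform given $\hat s=s$. This is the truncated $\chi$ result in Proposition 3(a) of APUY. Part (b) contains their Proposition 3(b).

## 4 The Main Result

**Theorem 2.** *Let $K\ge2$ be given, $r\in[-\infty,-1)$ and $\alpha\in(0,1)$.*

*(a) Under Assumptions 1–3,*
$$
\limsup_{T\to\infty}\Pr\big[F_{SI,r}\le\alpha,\ \mathcal H_0'\text{ holds for }\widehat{\mathcal C}\,\big]\le\alpha .
$$

*(b) Under Assumptions 1 and 2,*
$$
\Pr\big[F_{SI,r}>\alpha,\ \mu^*\text{ has a nonzero mean on some cluster of }\widehat{\mathcal C}\,\big]\to0 .
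$$
*In particular, suppose that Assumption 1 holds, $h=0$, $\mu^*$ is a regular point, and homogeneity or O-EPA fails for the partition selected at $\mu^*$. Then $\Pr[F_{SI,r}\le\alpha]\to1$.*

Part (a) and the last assertion of part (b) make up Theorem 6 of APUY.

**Remark 2.** APUY argue in their Remark 2 that consistency of the pairwise tests requires a regular point, and they leave to simulation the case in which Panel Kmeans splits a true cluster. Lemma 1(b) and Theorem 2(b) show that stability is enough.

## 5 Extensions

APUY also choose $K\in\{2,\dots,K_{max}\}$ by minimizing
$$
IC(K)=\log\det(\widehat\Gamma+M_K)+(KP+N)\frac{\varsigma\log(NT)}{NT},\qquad\varsigma>0 .
$$
Here $M_K=N^{-1}\sum_i(\bar Z_i-\hat\theta_{\hat k_i})(\bar Z_i-\hat\theta_{\hat k_i})'$, and $\hat\theta_{\hat k_i}$ is the center of the cluster of unit $i$ in the partition retained with $K$ clusters. Lemma 1 covers this case. However, the number $m$ in (2) becomes random and may depend on $p_o$, so size control needs a further argument. The same argument identifies the fixed alternatives that the test detects.

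**Proposition 3.** *Let Assumptions 1 and 2 hold. Let $K$ be given, or chosen by $IC$ with $\Gamma$ positive definite.*

*(a) Under Assumption 3, the conclusion of Theorem 2(a) holds.*

*(b) If $\mu^*\neq0$, then $\Pr[F_{SI,r}\le\alpha]\to1$ for every $\alpha\in(0,1)$.*

Under stability, the test is therefore consistent as soon as one unit has a fixed nonzero expected loss differential.

## 6 Conclusions

Size control and consistency of the selective tests have a common source: with probability approaching one, a vanishing perturbation of the rescaled data leaves the selected clusters unchanged. Under the null, this transfers an exact Gaussian calculation to the sample. Under the alternative, it provides enough room below the statistic for the $\chi$ tail to drive the $p$-value to zero. As in APUY, the results are pointwise in $(\mu^*,h)$ and hold for fixed $N$.

---

# Supplement

## S.1 Proofs of the Results in the Main Text

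### Proof of Lemma 1

Let $Y_T=\sqrt T(\bar Z-\mu^*)$. For each $T$, both $\hat s$ and $p$ are functions of $(Y_T,\widehat\Xi L,\widehat\Gamma)$, which converges in distribution to $(Y,\Xi L,\Gamma)$. Random vectors that converge in distribution have copies that converge almost surely (van der Vaart, 1998, Theorem 2.19), so we may assume almost sure convergence. Then $\widehat\Sigma\to\Sigma=L'\Xi L$, which is positive definite. Since $Y$ has a density, Assumption 2 gives $\hat s=s_\infty(Y)$ for all large $T$, almost surely. Hence $\Pr(\hat s=s)\to\pi_s$.

*Part (a).* Here $\sqrt TL'\bar Z=L'Y_T$, so almost surely
$$
D_T\to D=\|\Sigma^{-1/2}L'Y\|,\qquad v_T\to v=\Xi L\Sigma^{-1}L'Y/D .
$$
The residual $U=Y-Dv=Y-\Xi L\Sigma^{-1}L'Y$ is jointly Gaussian with $L'Y$ and uncorrelated with it. The vector $\Sigma^{-1/2}L'Y$ is standard normal, so its norm is independent of its direction, and the direction determines $v$. Thus $D\sim\chi_P$ is independent of $(U,v)$.

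Draw $D^*\sim\chi_P$ independently of everything else. Then
$$
Y_T+(D^*-D_T)v_T\to U+D^*v\quad\text{a.s.}
$$
The limit has the same law as $Y=U+Dv$, so it almost surely avoids the exceptional set of Assumption 2. Therefore
$$
\mathbf 1\{D^*\in\mathcal T_T\}\to\mathbf 1\{s_\infty(U+D^*v)=s\}\quad\text{a.s.}
$$
Also $D^*\ne D$ almost surely. Integrating out $D^*$ by bounded convergence gives
$$
Q_T:=\int_{\mathcal T_T}\big(\mathbf 1\{\phi\ge D_T\}-x\big)f(\phi)\,d\phi\ \longrightarrow\ Q:=\nu[D,\infty)-x|\nu|\quad\text{a.s.},
$$
where $\nu$ is the measure on $[0,\infty)$ with density $f(\phi)\mathbf 1\{s_\infty(U+\phi v)=s\}$ and $|\nu|$ is its total mass.

Let $A=\{s_\infty(Y)=s\}$. By independence, $\nu(\cdot)=\Pr(D\in\cdot\,,A\mid U,v)$, so $\mathbb E|\nu|=\pi_s$. Since $\nu$ has no atoms, the map $d\mapsto\nu[d,\infty)$ carries $\nu$ to Lebesgue measure on $[0,|\nu|]$. Conditioning on $(U,v)$ thus yields
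$$
\Pr(Q<0,A)=x\pi_s,\qquad\Pr(Q=0,A)=0 .
$$
Whenever $Q_T\ne0$, the ratio (1) is defined and $p-x$ has the sign of $Q_T$. Hence $\mathbf 1\{p\le x,\hat s=s\}\to\mathbf 1\{Q<0,A\}$ almost surely. Taking expectations proves part (a).

*Part (b).* Now $D_T\to\infty$, while $\|v_T\|\le\|\widehat\Xi L\widehat\Sigma^{-1/2}\|$ stays bounded. Put $\varepsilon_T=D_T^{-1/2}$. For every choice of $\phi_T\in[D_T-\varepsilon_T,D_T]$ we have $Y_T+(\phi_T-D_T)v_T\to Y$. Almost surely on $\{s_\infty(Y)=s\}$, the whole interval therefore lies in $\mathcal T_T$ for large $T$. Otherwise we could choose $\phi_T\notin\mathcal T_T$ infinitely often, contrary to Assumption 2.

The part of $\mathcal T_T$ above $D_T$ has mass at most $\Psi(D_T)$, and the part below has mass at least $\Psi(D_T-\varepsilon_T)-\Psi(D_T)$. Once $D_T\ge2$, so that $\varepsilon_T\le D_T/2$, it follows that
$$
p\le\frac{\Psi(D_T)}{\Psi(D_T-\varepsilon_T)}\le\sup_{\phi\ge D_T}\frac{f(\phi)}{f(\phi-\varepsilon_T)}\le2^{P-1}e^{-\sqrt{D_T}/2}\to0 .\qquad\blacksquare
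$$

### Proof of Theorem 2

As $B\to\infty$, the law of $PB(B-P+1)^{-1}\mathbb F_{P,B-P+1}$ tends to $\chi^2_P$. The limit is continuous, so the distribution functions converge uniformly and
$$
p_o=\Psi(D_o)+o(1). \tag{S.1}
$$

*Part (a).* For a fixed partition, $\mathcal H_0'$ is an affine equation in $T^{-1/2}$, so it holds either for every $T$ or for at most one. Let $S_0$ be the set of outcomes for which it holds for every $T$. For large $T$, the event that $\mathcal H_0'$ holds for $\widehat{\mathcal C}$ is $\{\hat s\in S_0\}$.

We may suppose that $S_0$ is not empty. Then $L_o'\mu^0=0$, so $D_o\overset d\to\chi_P$ by Assumptions 1 and 3. Use (S.1) for $p_o$, and sum Lemma 1(a) over $s\in S_0$ for the pairwise $p$-values. This gives
$$
\limsup_{T\to\infty}\Pr(p_j\le x,\ \hat s\in S_0)\le x\qquad\text{for all }j\le m\text{ and }x>0. \tag{S.2}
$$

Put $c=(1+1/r)\alpha/m$. For finite $r$, the inequality $F_{SI,r}\le\alpha$ is equivalent to $\sum_j(p_j/c)^r\ge1$. This remains true when each term is capped at one, and
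$$
\min\{1,(p_j/c)^r\}=\int_0^1\mathbf 1\{p_j\le cu^{1/r}\}\,du .
$$
Hence
$$
\mathbf 1\{F_{SI,r}\le\alpha\}\le\sum_{j=1}^m\int_0^1\mathbf 1\{p_j\le cu^{1/r}\}\,du .
$$
For $r=-\infty$ the last display is the union bound. Multiply it by $\mathbf 1\{\hat s\in S_0\}$ and take expectations. By (S.2) and Fatou's lemma for bounded integrands,
$$
\limsup_{T\to\infty}\Pr(F_{SI,r}\le\alpha,\ \hat s\in S_0)\le mc\int_0^1u^{1/r}du=\alpha .
$$

*Part (b).* Fix an outcome $s$ for which $\mu^*$ has a nonzero cluster mean. There are finitely many outcomes, and $F_{SI,r}\le m(1+1/r)^{-1}\min_jp_j$. It is therefore enough to find one $p$-value that tends to zero in probability on $\{\hat s=s\}$.

If $L'\mu^*\ne0$ for some contrast of $s$, Lemma 1(b) provides it. Otherwise $L_o'\mu^*\ne0$. The cosine vectors defining $\widehat\Xi$ are orthonormal and orthogonal to constants, so Bessel's inequality gives
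$$
\operatorname{tr}\widehat\Omega_o\le B^{-1}\sum_{t=1}^T\|L_o'V_t\|^2 . \tag{S.3}
$$
The right side is $O_p(T/B)=o_p(T)$. Thus $D_o^2\ge T\|L_o'\bar Z\|^2/\operatorname{tr}\widehat\Omega_o\overset p\to\infty$, and $p_o\overset p\to0$ by (S.1).

For the last assertion, note that at a regular point Assumption 2 holds and $\hat s$ equals the outcome at $\mu^*$ with probability tending to one. $\blacksquare$

### Proof of Proposition 3

We first claim that if $\pi_s>0$ and $\mu^*$ has mean zero on every cluster of $s$, then $\mu^*=0$.

Take two clusters $k\ne g$ of $s$, with contrast $L$, and use the almost sure representation from the proof of Lemma 1. When Panel Kmeans stops, each unit is at least as close to its own center as to any other. On $\{\hat s=s\}$ we have $\sqrt T(\hat\theta_k-\hat\theta_g)=L'Y_T$, and hence
$$
\big[\bar Z_i-(\hat\theta_k+\hat\theta_g)/2\big]'L'Y_T\ge0,\qquad i\in\mathcal C_k .
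$$
In the limit, $\mu_i^{*\prime}L'Y\ge0$ almost surely on $\{s_\infty(Y)=s\}$. These numbers sum to zero over $\mathcal C_k$, so each vanishes with probability at least $\pi_s$. Since $L'Y$ has a density, $\mu_i^*=0$. The cluster $k$ was arbitrary, which proves the claim.

For part (b), the claim shows that every outcome with $\pi_s>0$ has a nonzero cluster mean. The proof of Theorem 2(b) applies to each such outcome, and the other outcomes have vanishing probability.

For part (a), only an estimated $K$ remains to be treated. Define $S_0$ as before. If $\pi_s=0$ for all $s\in S_0$, then $\Pr(\hat s\in S_0)\to0$ and we are done. Otherwise $\mu^*=0$ by the claim, so $M_K=O_p(1/T)$ for every $K$. The first terms of $IC(K)$ then differ by $O_p(1/T)$, whereas the penalty increments are of exact order $(\log T)/T$. Thus $\Pr(\widehat K=2)\to1$, as APUY also observe for $\mu^*=0$. We may restrict $S_0$ to outcomes with two clusters, and the proof of Theorem 2(a) applies with $m=2$. $\blacksquare$

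## S.2 Remarks on the Assumptions

This section explains Remark 1. It is not used in the proofs above.

**The dependence condition.** As printed, Assumption G1(c) of APUY bounds
$$
T^{-1}\sum_{t,t'}\mathbb E\|V_{it}V_{it'}'\|=\mathbb E\Big(T^{-1/2}\sum_t\|V_{it}\|\Big)^2 .
$$
This is incompatible with the Brownian limit in their Assumption G3. Indeed, it would bound the expected variation of the normalized partial sums over $n$ equal subintervals, uniformly in $n$ and $T$. By Fatou's lemma the same bound would hold for the Brownian limit, for which this quantity grows like $\sqrt n$. We therefore read G1(c) in the usual way, with $\|\mathbb EV_{it}V_{it'}'\|$ as the summand. Our proofs use neither version.

**Assumption 3 cannot be omitted.** Müller (2007) shows that a functional central limit theorem does not ensure consistent long-run variance estimation. The following example, in the same spirit, satisfies G1–G4 under the reading above and violates size control.

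Take $N=K=2$, $P=1$, $\mu^0=0$ and $B=\lceil T^{2/3}\rceil$. There is only one partition, so stability is trivial. Interpolate a standard Brownian motion linearly between the times $n(n+1)/2$, $n\ge0$, and let $u_t$ be the increment of the interpolated path over $[t-1,t]$. On the $n$th block, of length $n$, the $u_t$ all equal a single $\mathcal N(0,1/n)$ variable, and different blocks are independent. Let $e_t$ be i.i.d. standard normal and independent of $(u_t)$, and set
$$
V_t=(u_t+e_t,\ u_t-e_t)' .
$$

Fourth moments are bounded and $\sum_{t'}|\mathbb Eu_tu_{t'}|=1$, so G1 holds. The blocks up to time $T$ have length $O(\sqrt T)$. Brownian scaling and path continuity then give the functional central limit theorem, with $\Xi=\lim\operatorname{Var}(\sqrt T\bar V)=2I_2$.

There are $O(\sqrt T)$ such blocks, so $\mathbb E\sum_{t\le T}u_t^2=O(\sqrt T)$. Since $L_o'V_t=u_t$, inequality (S.3) gives $\widehat\Omega_o\overset p\to0$. The cosine transforms of $e_t$ are i.i.d. standard normal, so their mean square tends to one. Their mean cross product with those of $u_t$ tends to zero by the Cauchy–Schwarz inequality. For $L=(1,-1)'$ we obtain $\widehat\Xi L\overset p\to(2,-2)'=\Xi L$, so both consistency conditions of G3 hold.

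However, $\sqrt T\bar u\overset d\to\mathcal N(0,1)$, so $D_o^2=T\bar u^2/\widehat\Omega_o\overset p\to\infty$. The test thus rejects the true hypothesis $\mathcal H_0'$ with probability tending to one.
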